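# Prederivatives, branched smoothing of set-valued maps between Euclidean spaces, and Pareto critical points

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which closed set-valued mappings between Euclidean spaces are limits of smooth mappings whose derivatives approach a given compact set $\mathcal K$ of linear operators. The approximating mappings may be branched, that is, their graphs are locally finite unions of smooth graphs. First, for connected $\mathcal K$, we prove that such an approximation exists if and only if the coderivative satisfies $D^*G(z)(\eta)\subseteq\mathcal K^*\eta$. For convex $\mathcal K$, this says exactly that $\mathcal K$ generates a pseudo strict prederivative. An arbitrary compact set is treated through its connected components. Then, for mappings with a ball-valued pseudo strict prederivative of fixed radius, at least two variables and an ordering cone with nonempty interior, we prove that the two-sided coderivative Fermat rule describes exactly the Pareto critical points that no such approximation with bounded derivatives can remove.

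**MSC:** 49J52; 49J53; 90C29

**Keywords:** prederivative; coderivative; derivate container; relaxation; Pareto critical point

## 1 Introduction

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, and let $G:X\rightrightarrows Y$ be a set-valued mapping. Feasible sets, solution sets and objectives of set optimization problems give rise to such mappings, and they are rarely differentiable. Several substitutes for the derivative are therefore in use [1–3].

Ioffe [4] introduced prederivatives, which bound the increments of a mapping by a positively homogeneous mapping, typically $v\mapsto\mathcal Kv$ for a set $\mathcal K$ of linear operators. Pang [5, 6] developed them for set-valued mappings and related them to coderivatives. Gaydu, Geoffroy and Marcelin [7] proved their existence for convex mappings. Huang and Ning [8] did so for $\gamma$-paraconvex mappings and derived Pareto optimality conditions.

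Warga [9] took a different route for single-valued mappings. He called $\mathcal K$ a derivate container if the mapping is a uniform limit of smooth mappings whose derivatives approach $\mathcal K$. A derivate container bounds the coderivative [3, Section 2.5.2], but the converse fails even for linear mappings. Scalar functions can be smoothed with precise control of their gradients [10]. For vector-valued mappings and nonconvex $\mathcal K$, describing the possible limits is a relaxation problem of the kind that leads to quasiconvex hulls, which are known explicitly only in special cases [11]. If the values of $G$ are nonconvex sets, even mollification is unavailable.

This leaves two questions. Which set-valued mappings are limits of smooth ones with derivatives near $\mathcal K$, and is it enough that $\mathcal K$ generates a prederivative? Which points of a set optimization problem satisfy the classical Pareto condition in the limit, however the problem is smoothed?

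In this paper, we answer both questions for approximations with locally finitely many smooth branches, which may merge but never end. For compact connected $\mathcal K$, the only obstruction is the inclusion
$$D^*G(z)(\eta)\subseteq\mathcal K^*\eta,\quad\forall\eta\in Y.$$
No convexity of $G$ or $\mathcal K$ is needed, and $\mathcal K$ may depend upper semicontinuously on the point (Theorem 3.1). Consequently, for compact convex sets of operators, prederivatives and branched derivate containers coincide (Theorem 3.2). For constant $\mathcal K$, we obtain uniform approximations with an optimal number of values up to a constant factor (Theorem 3.3), and we treat disconnected sets (Theorem 3.4). Theorem 4.1 answers the second question for $n\ge2$, a solid ordering cone and mappings with a prederivative $L\|\cdot\|B_Y$. To our knowledge, the existence statements are new even for single-valued $G$.

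The proof adapts the extremal aiming rule of Krasovskii and Subbotin [12] (see also [13]), which lifts individual paths. We turn the lifted paths into smooth branches by a gluing rule with delayed switching. Branched manifolds go back to Williams [14], and have been used to carry nonintegrable plane fields in dimension three [15]. Multivalued approximation with prescribed tangent planes also occurs in the wrinkling theory of Eliashberg and Mishachev [16]. There the sheets may turn back along cusps, so the obstruction above does not arise.

## 2 Preliminaries

The spaces $X$, $Y$ and $X\times Y$ carry their Euclidean norms, and $B_X$, $B_Y$ are closed unit balls. We write $|\cdot|_\infty$ for the maximum norm on $X$ and $d(\cdot,E)$ for the distance to a set $E$. The graph of $G$ is $\operatorname{Gr}(G)$. We call $G$ closed in an open set $O\subseteq X\times Y$ if $\operatorname{Gr}(G)\cap O$ is relatively closed in $O$.

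Let $\mathcal L$ be the space of linear operators from $X$ to $Y$, with the operator norm and closed unit ball $\mathbb B$. For $\mathcal K\subseteq\mathcal L$, put
$$\mathcal Kv=\{Av\mid A\in\mathcal K\},\qquad \mathcal K^*\eta=\{A^*\eta\mid A\in\mathcal K\}.$$
The operator $u\mapsto\langle v,u\rangle y$ is denoted by $y\otimes v$.

A $\delta$-chain of length $N$ is a sequence $B_0,\dots,B_N\in\mathcal L$ with $\|B_{j+1}-B_j\|\le\delta$. For a compact connected set and $\delta>0$, there is one $N$ such that any two elements are joined within the set by a $\delta$-chain of length $N$. This follows by passing through a finite $\delta/3$-net.

**Definition 2.1** ([7, 8]) A positively homogeneous mapping $\Phi:X\rightrightarrows Y$ is a *pseudo strict prederivative* of $G$ at $(\bar x,\bar y)\in\operatorname{Gr}(G)$ if each $\delta>0$ admits open neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ with
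$$G(u)\cap V\subseteq G(u')+\Phi(u-u')+\delta\|u-u'\|B_Y,\quad\forall u,u'\in U.$$
If $\Phi(v)=\mathcal Kv$, we say that $\mathcal K$ *generates* $\Phi$.

The set $L\mathbb B$ generates $L\|\cdot\|B_Y$. Having this prederivative for some $L$ is the Aubin property.

**Definition 2.2** ([2, 3]) A vector $\nu$ is a *regular normal* to a set $S$ at $s\in S$ if $\langle\nu,s'-s\rangle\le o(\|s'-s\|)$ for $s'\in S$. The *coderivative* $D^*G(z)(\eta)$ consists of all $\xi\in X$ such that $(\xi,-\eta)$ is a limit of regular normals to $\operatorname{Gr}(G)$ at points tending to $z$.

We use three standard facts. If $s$ is a nearest point of $S$ to $z$, then $z-s$ is a regular normal at $s$. The relation $\xi\in D^*G(z)(\eta)$ is preserved under limits with $z\in\operatorname{Gr}(G)$. Finally, every regular normal at $s$ equals $\nabla\psi(s)$ for a $C^1$ function $\psi$ whose maximum over $S$ is attained exactly at $s$ [2, Theorem 6.11].

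**Definition 2.3** A mapping $P:X\rightrightarrows Y$ is *branched smooth* on an open set $O\subseteq X\times Y$ if each point of $O$ has a neighborhood in which $\operatorname{Gr}(P)$ coincides with the union of the graphs of finitely many (possibly no) $C^\infty$ mappings $f_j:X\to Y$. These are the *branches*. For $z=(x,y)\in\operatorname{Gr}(P)\cap O$, put
$$JP(z)=\{Df_j(x)\mid f_j(x)=y\}.$$

**Remark 2.1** Such a mapping is closed in $O$, and $JP(z)$ does not depend on the choice of branches. Indeed, suppose that near $z$ the graph of $f$ is covered by those of $g_1,\dots,g_k$. The closed sets $\{f=g_j\}$ cover a neighborhood of $x$, so $x$ lies in the closure of the interior of one of them. For that index, $g_j(x)=f(x)$ and $Dg_j(x)=Df(x)$.

**Definition 2.4** A sequence $\{P_k\}$ is a *smoothing* of $G$ on an open set $O$ if the following conditions hold:

(i) $P_k$ is branched smooth on an open set $O_k$, and every compact subset of $O$ lies in $O_k$ for all large $k$;

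(ii) every point of $\operatorname{Gr}(G)\cap O$ is a limit of points $z_k\in\operatorname{Gr}(P_k)$;

(iii) if $k_j\to\infty$, $z_j\in\operatorname{Gr}(P_{k_j})$ and $z_j\to z\in O$, then $z\in\operatorname{Gr}(G)$.

In the situation of (iii), any sequence $A_j\in JP_{k_j}(z_j)$ is a *derivative sequence* at $z$. The smoothing is *directed by* $\mathcal K$ at $z$ if $d(A_j,\mathcal K)\to0$ for every derivative sequence at $z$.

## 3 Prederivatives and smoothing of set-valued mappings

In this section, we characterize the existence of directed smoothings. The first lemma gives the necessary conditions. The next two contain the construction.

**Lemma 3.1** (i) *Let $\{P_k\}$ be a smoothing of $G$ on $O$, $z\in\operatorname{Gr}(G)\cap O$ and $\xi\in D^*G(z)(\eta)$. Then there are a derivative sequence $\{A_j\}$ at $z$ and vectors $\eta_j\to\eta$ with $A_j^*\eta_j\to\xi$. In particular, $\xi\in\mathcal K^*\eta$ if the smoothing is directed at $z$ by a compact set $\mathcal K$.*

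(ii) *Let $P$ be branched smooth on $O$, with all sets $JP(z)$ contained in a compact convex set $\mathcal A$. Let $(x,y)\in\operatorname{Gr}(P)\cap O$ and $v\in X$, and suppose that $(x+tv,y+tAv)\in O$ for all $t\in[0,1]$ and $A\in\mathcal A$. Then $P(x+v)$ meets $y+\mathcal Av$.*

*Proof* (i) By a diagonal argument, we may assume that $(\xi,-\eta)$ is a regular normal. Take $\psi$ as in Section 2 and a closed ball $Z\subseteq O$ centered at $z$. For large $k$, let $z_k$ maximize $\psi$ on the nonempty compact set $\operatorname{Gr}(P_k)\cap Z$. Every cluster point of $\{z_k\}$ maximizes $\psi$ on $\operatorname{Gr}(G)$, so $z_k\to z$. Write $\nabla\psi(z_k)=(\xi_k,-\eta_k)$. Once $z_k$ is interior to $Z$, differentiation along a branch gives $\xi_k=A_k^*\eta_k$ with $A_k\in JP_k(z_k)$.

(ii) The set of $t\in[0,1]$ for which $P(x+tv)$ meets $y+t\mathcal Av$ is closed and contains $0$. Suppose that its maximum $t$ is less than $1$, and take a branch $f$ through a point of the intersection. For small $h>0$, convexity gives
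$$f(x+(t+h)v)\in f(x+tv)+h\mathcal Av\subseteq y+(t+h)\mathcal Av.$$
This contradicts maximality. □

**Lemma 3.2** *There is a constant $c=c(n)\ge1$ with the following property. Let $r>0$, $0<\delta\le1$, $\Lambda\ge1$, and let $O\subseteq X\times Y$ be open. Let $W$ be any set whose elements $w$ are assigned $q_w\in\mathbb Z^n$, $y_w\in Y$ and $A_w\in\Lambda\mathbb B$. Put $x_w=rq_w$ and $z_w=(x_w,y_w)$. Call $w'$ a successor of $w$ if*
$$|q_{w'}-q_w|_\infty=3,\quad\|A_{w'}-A_w\|\le\delta,\quad\|y_{w'}-y_w-A_w(x_{w'}-x_w)\|\le\delta r.\tag{3.1}$$
*Assume that, whenever $d(z_w,O)\le c\Lambda r$ and $q\in\mathbb Z^n$ satisfies $|q-q_w|_\infty=3$, the element $w$ has a successor $w'$ with $q_{w'}=q$. Then there is a mapping $P$, branched smooth on $O$, such that:*

(a) *$d(y_w,P(x))\le c\Lambda r$ whenever $w\in W$ and $|x-x_w|_\infty\le r/2$;*

(b) *for $z\in\operatorname{Gr}(P)\cap O$ and $A\in JP(z)$, there is $w\in W$ with $\|z-z_w\|\le c\Lambda r$ and $\|A-A_w\|\le c\delta$;*

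(c) *the number of points of $P(x)$ in any ball of radius $r$ is bounded by a constant depending only on $n,m,\Lambda,\delta$.*

*Proof* **Step 1: definition of $P$.** Fix a finite $\delta$-net of $\Lambda\mathbb B$. For each $w$, choose $\bar A_w$ in this net and $\bar y_w\in(\delta r/\sqrt m)\mathbb Z^m$ with $\|\bar A_w-A_w\|\le\delta$ and $\|\bar y_w-y_w\|\le\delta r$. Put
$$\ell_w(x)=\bar y_w+\bar A_w(x-x_w).$$
Fix a $C^\infty$ function $\varphi\ge0$, supported in $[-2/3,2/3]^n$, whose integer translates sum to $1$. Put $\varphi_i(x)=\varphi(x/r-i)$ for $i\in\mathbb Z^n$.

A *cell* is a nonempty subset of $\mathbb Z^n$ of $|\cdot|_\infty$-diameter at most $1$. It has at most $2^n$ elements. The set
$$\sigma(x)=\{i\in\mathbb Z^n\mid |x/r-i|_\infty\le2/3\}$$
is a cell containing every $i$ with $\varphi_i(x)\ne0$. Moreover, $\sigma(u)\subseteq\sigma(x)$ for all $u$ near $x$.

A labeling $\lambda:\sigma\to W$ of a cell is *admissible* if there is a pair $(w^-,w)$, with $w$ equal to $w^-$ or a successor of $w^-$, such that each $i\in\sigma$ satisfies
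$$\big(\lambda(i)=w\ \text{ and }\ |i-q_w|_\infty\le2\big)\quad\text{or}\quad\big(\lambda(i)=w^-\ \text{ and }\ |i-q_w|_\infty\le1\big).\tag{3.2}$$
Restrictions of admissible labelings to smaller cells are admissible. Define
$$f_\lambda=\sum_{i\in\sigma}\varphi_i\,\ell_{\lambda(i)},\qquad P(x)=\{f_\lambda(x)\mid\lambda\text{ is admissible on }\sigma(x)\}.$$

**Step 2: estimates.** Put $b=3\sqrt n$. Let $\lambda$ be admissible on a cell containing $\sigma(x)$, with pair $(w^-,w)$. Then $\|x-x_w\|\le br$ and $\|x-x_{w^-}\|\le2br$. By (3.1) and the rounding bounds,
$$\|\bar A_{w^-}-\bar A_w\|\le3\delta,\qquad\|\ell_{w^-}(x)-\ell_w(x)\|\le(3+4b)\delta r.$$
Near $x$, we have $f_\lambda=\ell_w+\chi(\ell_{w^-}-\ell_w)$, where $\chi$ is a sum of at most $2^n$ of the functions $\varphi_i$. Thus $0\le\chi\le1$ and $\|\nabla\chi\|\le2^n\|\nabla\varphi\|_\infty/r$. For a suitable $c=c(n)$, it follows that
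$$\|(x,f_\lambda(x))-z_w\|\le c\Lambda r,\qquad\|Df_\lambda(x)-A_w\|\le c\delta.\tag{3.3}$$
If $|x-x_w|_\infty\le r/2$, the constant labeling $w$ is admissible on $\sigma(x)$ with pair $(w,w)$. This proves (a).

Suppose that $f_\lambda(x)$ lies in a given ball of radius $r$. Then $\bar y_w$ and $\bar y_{w^-}$ lie in the concentric ball of radius $c'\Lambda r$, where $c'$ depends only on $n$. The sites $q_w,q_{w^-}$ lie within $|\cdot|_\infty$-distance $6$ of $x/r$, and $\bar A_w,\bar A_{w^-}$ belong to a fixed finite set. The number of possibilities for $\ell_w$, $\ell_{w^-}$ and $\chi$ is therefore bounded in terms of $n,m,\Lambda,\delta$. This proves (c).

**Step 3: extension of labelings.** Let $\lambda$ be admissible on $\sigma$ with pair $(w^-,w)$, and let $d(z_w,O)\le c\Lambda r$. We claim that $\lambda$ extends admissibly to every cell $\tau\supseteq\sigma$. Give the label $w$ to all new sites.

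If $|j-q_w|_\infty\le2$ for every $j\in\tau$, then (3.2) holds with the same pair. Otherwise some $j\in\tau$ has $|j-q_w|_\infty=3$, because $\tau$ has diameter at most $1$ and contains $\sigma$. Every $i\in\sigma$ then satisfies $|i-q_w|_\infty\ge2$, so (3.2) forces $\lambda\equiv w$. Take a successor $w'$ of $w$ with $q_{w'}=j$. All sites of $\tau$ are within distance $1$ of $j$. Hence the constant labeling $w$ is admissible on $\tau$ with pair $(w,w')$.

**Step 4: the branches.** Fix $(x_0,y_0)\in O$ and put $\tau=\sigma(x_0)$. Choose a bounded open neighborhood $O'\subseteq O$ of this point such that $\sigma(x)\subseteq\tau$ for $(x,y)\in O'$. Then
$$\operatorname{Gr}(P)\cap O'=\bigcup_{\lambda\text{ admissible on }\tau}\operatorname{Gr}(f_\lambda)\cap O'.$$
The inclusion $\supseteq$ follows by restriction. The inclusion $\subseteq$ follows from (3.3) and Step 3, since adding sites outside $\sigma(x)$ does not change the value at $x$. As in Step 2, only finitely many distinct functions $f_\lambda$ in this union have graphs meeting the bounded set $O'$. Thus $P$ is branched smooth on $O$, and (3.3) gives (b). □

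**Lemma 3.3** *Let $S\subseteq X\times Y$ be nonempty and closed, and let $O$ be nonempty and open. Let $0<\beta\le\infty$, $0<\delta\le1$, $\Lambda\ge1$, and let $N\ge1$ be an integer. For $s\in S$, let $\emptyset\ne\mathcal K(s)\subseteq\mathcal H(s)\subseteq\Lambda\mathbb B$. Assume that:*

(H1) *if $d(s,O)\le\beta$ and $(\xi,-\eta)$ is a regular normal to $S$ at $s$, then $\xi\in\mathcal K(s)^*\eta$;*

(H2) *if $s,s'\in S$ and $\|s-s'\|\le\beta$, then every element of $\mathcal K(s')$ is joined to every element of $\mathcal K(s)$ by a $\delta$-chain of length $N$ in $\mathcal H(s)$.*

*Then there is $\kappa=\kappa(n,\Lambda,\delta,N)$ such that every $r>0$ with $\kappa r\le\beta$ admits a mapping $P$, branched smooth on $O$, which satisfies Lemma 3.2(c) and the following:*

(a) *$d(y,P(x))\le\kappa r$ for all $(x,y)\in S$;*

(b) *for $z\in\operatorname{Gr}(P)\cap O$ and $A\in JP(z)$, there is $s\in S$ with $\|z-s\|\le\kappa r$ and $d(A,\mathcal H(s))\le c\delta$.*

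*Proof* Put $b=3\sqrt n$, $\theta=3b\Lambda$ and $M=\lceil4b\Lambda N/\delta\rceil$, and define
$$R=\frac{2\Lambda M\theta^2}{\delta}\,r,\qquad\kappa r=2R+c\Lambda r.$$
Let $q_0,q_1,\dots$ be lattice points with $|q_{k+1}-q_k|_\infty=3$, and put $x_k=rq_k$. We give a rule for choosing $y_k$ and $A_k$ without knowledge of the later sites. Write $z_k=(x_k,y_k)$. The rule works in rounds of $M$ steps, and maintains the following condition at the multiples $t$ of $M$:
$$\text{there is }s'\in S\text{ with }\|z_t-s'\|\le R\text{ and }A_t\in\mathcal K(s').\tag{3.4}$$

To start, take any $s'=(x,y)\in S$, any $q_0$ with $|x-rq_0|_\infty\le r/2$, $y_0=y$, and any $A_0\in\mathcal K(s')$. Then (3.4) holds for $t=0$.

Suppose that (3.4) holds at $t$. If $d(z_t,O)>c\Lambda r$, stop. Otherwise let $s$ be a nearest point of $S$ to $z_t$, and write
$$z_t-s=(\xi,-\eta),\qquad D=\|z_t-s\|\le R.$$
Since $d(s,O)\le\kappa r\le\beta$, (H1) gives $A\in\mathcal K(s)$ with $\xi=A^*\eta$. In particular, $D\le2\Lambda\|\eta\|$. Since $\|s-s'\|\le2R\le\beta$, (H2) gives a $\delta$-chain $A_t=B_0,\dots,B_N=A$ in $\mathcal H(s)$. Let $p=\eta/\|\eta\|$, with $p=0$ if $\eta=0$. For $t\le k<t+M$, set
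$$A_{k+1}=B_{\min\{k+1-t,\,N\}},\qquad y_{k+1}=y_k+A_k(x_{k+1}-x_k)+\delta rp.\tag{3.5}$$
Each step satisfies $\|z_{k+1}-z_k\|\le\theta r$. Since $M\theta r\le R$, we have throughout the round
$$\|z_k-s\|\le2R,\qquad A_k\in\mathcal H(s).\tag{3.6}$$

Write $z_{t+M}-z_t=(\Delta x,\Delta y)$. Only the first $N$ steps can use an operator different from $A$. Hence
$$\Delta y=A\Delta x+E+M\delta rp,\qquad\|E\|\le2\Lambda Nbr\le\tfrac12M\delta r.$$
As $\xi=A^*\eta$, we obtain
$$\langle z_t-s,\,z_{t+M}-z_t\rangle=-\langle\eta,E\rangle-M\delta r\|\eta\|\le-\frac{M\delta r}{4\Lambda}D.$$
Therefore
$$\|z_{t+M}-s\|^2\le D^2-\frac{M\delta r}{2\Lambda}D+(M\theta r)^2.$$
The right side is convex in $D$. It is at most $R^2$ at $D=0$ and equals $R^2$ at $D=R$. Thus $\|z_{t+M}-s\|\le R$. Since $A_{t+M}=A\in\mathcal K(s)$, condition (3.4) holds at $t+M$.

Let $W$ be the set of all finite runs of this rule, including the choices made and allowing an unfinished last round. Assign to each run its last triple $(q_k,y_k,A_k)$. A run $w$ with $d(z_w,O)\le c\Lambda r$ can be prolonged to any site at $|\cdot|_\infty$-distance $3$. By (3.5), the prolonged run is a successor. Lemma 3.2 now applies. Its conclusion (a), used for the initial runs, gives (a). Its conclusion (b), together with (3.4) and (3.6), gives (b). □

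**Theorem 3.1** *Let $G$ be closed in an open set $O$, and put $S=\operatorname{Gr}(G)\cap O$. Let $\mathcal K:S\rightrightarrows\mathcal L$ be upper semicontinuous with nonempty compact connected values. Then the following statements are equivalent:*

(i) *$G$ has a smoothing on $O$ that is directed by $\mathcal K(z)$ at every $z\in S$;*

(ii) *$D^*G(z)(\eta)\subseteq\mathcal K(z)^*\eta$ for all $z\in S$ and $\eta\in Y$.*

*Proof* Lemma 3.1(i) shows that (i) implies (ii).

Assume (ii). Fix $0<\varepsilon\le1$ and a nonempty open set $O'$ with compact closure in $O$. Choose $\beta_0>0$ such that $Z=\{z\mid d(z,O')\le2\beta_0\}$ lies in $O$, and put $S'=S\cap Z$. If this compact set is empty, take $P$ with empty graph.

Otherwise, cover $S'$ by finitely many open balls $U_a$, with centers $s_a\in S'$ and radii at most $\varepsilon$, such that
$$\mathcal K(s)\subseteq\mathcal K_a:=\mathcal K(s_a)+\varepsilon\mathbb B,\quad\forall s\in S'\cap U_a.$$
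Each $\mathcal K_a$ is compact and connected. Put $\delta=\varepsilon/c$. Choose $\Lambda\ge1$ and $N$ such that every $\mathcal K_a$ lies in $\Lambda\mathbb B$, and any two of its elements are joined within it by a $\delta$-chain of length $N$. By the Lebesgue covering lemma, there is $\beta\in(0,\beta_0]$ such that any two points of $S'$ at distance at most $\beta$ lie in a common $U_a$.

Put $\mathcal H(s)=\bigcup\{\mathcal K_a\mid s\in U_a\}$. Then (H2) holds on $S'$. Condition (H1) holds for $S'$ and $O'$, because $S'$ coincides with $\operatorname{Gr}(G)$ near each point concerned. Apply Lemma 3.3 with $\kappa r\le\min\{\beta,\varepsilon\}$. We obtain $P$, branched smooth on $O'$, with
$$d(y,P(x))\le\varepsilon,\quad\forall(x,y)\in S\cap O'.$$
Moreover, each $z\in\operatorname{Gr}(P)\cap O'$ and $A\in JP(z)$ admit an index $a$ with
$$\|z-s_a\|\le2\varepsilon,\qquad d(A,\mathcal K(s_a))\le2\varepsilon.\tag{3.7}$$

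Perform this construction for $\varepsilon=1/k$ and an increasing exhaustion $\{O_k\}$ of $O$. Since $S$ is closed in $O$, the resulting sequence is a smoothing. By (3.7) and upper semicontinuity, it is directed by $\mathcal K(z)$ at every $z\in S$. □

**Theorem 3.2** *Let $G$ be closed in a neighborhood of $\bar z\in\operatorname{Gr}(G)$, and let $\mathcal K\subseteq\mathcal L$ be nonempty, compact and connected. Then the following statements are equivalent:*

(i) *$G$ has a smoothing on a neighborhood of $\bar z$ that is directed by $\mathcal K$ at $\bar z$;*

(ii) *$D^*G(\bar z)(\eta)\subseteq\mathcal K^*\eta$ for all $\eta\in Y$.*

*If $\mathcal K$ is convex, they are also equivalent to:*

(iii) *$\mathcal K$ generates a pseudo strict prederivative of $G$ at $\bar z$.*

*Proof* Lemma 3.1(i) gives (i) ⇒ (ii).

(ii) ⇒ (i). For $t>0$, let $\omega(t)\in[0,\infty]$ be the infimum of the numbers $a\ge0$ such that
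$$d(\xi,\mathcal K^*\eta)\le a\|\eta\|\quad\text{whenever }\|z-\bar z\|\le t\text{ and }\xi\in D^*G(z)(\eta).$$
We claim that $\omega(t)\to0$ as $t\downarrow0$. Otherwise there are $a>0$, $z_j\to\bar z$ and unit vectors $(\xi_j,\eta_j)$ with $\xi_j\in D^*G(z_j)(\eta_j)$ and $d(\xi_j,\mathcal K^*\eta_j)>a\|\eta_j\|$. A cluster point $(\xi,\eta)$ satisfies $\xi\in\mathcal K^*\eta$ by (ii). The inequality then gives $\eta=0$, and hence $\xi=0$, a contradiction.

Let $\omega_+(t)=\inf_{t'>t}\omega(t')$ for $t\ge0$. This function is upper semicontinuous and $\omega_+(0)=0$. Since $(a\mathbb B)^*\eta=a\|\eta\|B_X$, Theorem 3.1 applies near $\bar z$ with
$$\mathcal K(z)=\mathcal K+\omega_+(\|z-\bar z\|)\mathbb B.$$

From now on, let $\mathcal K$ be convex.

(iii) ⇒ (ii). Take $\delta,U,V$ as in Definition 2.1 and a regular normal $(\xi,-\eta)$ at $(x,y)\in\operatorname{Gr}(G)\cap(U\times V)$. For $v\in X$ and small $t>0$, the set $G(x+tv)$ meets $y+t(\mathcal Kv+\delta\|v\|B_Y)$. Consequently
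$$\langle\xi,v\rangle\le\max_{A\in\mathcal K}\langle\eta,Av\rangle+\delta\|\eta\|\|v\|,\quad\forall v\in X.$$
By separation, $\xi\in\mathcal K^*\eta+\delta\|\eta\|B_X$. Passing to limits at $\bar z$ and letting $\delta\downarrow0$ gives (ii).

(i) ⇒ (iii). Fix $\delta>0$ and put $\mathcal A=\mathcal K+\delta\mathbb B$. There is an open ball about $\bar z$ on which $JP_k\subseteq\mathcal A$ for all large $k$, since otherwise some derivative sequence would contradict (i). Take a sufficiently small neighborhood $U\times V$ of $\bar z$. Let $u,u'\in U$ and $y\in G(u)\cap V$, and choose $(u_k,y_k)\in\operatorname{Gr}(P_k)$ tending to $(u,y)$. By Lemma 3.1(ii), $P_k(u')$ meets $y_k+\mathcal A(u'-u_k)$ for large $k$. In the limit, $G(u')$ meets $y+\mathcal A(u'-u)$. This is the required inclusion. □

**Remark 3.1** The implication (i) ⇒ (ii) is the familiar stability of normals under set convergence, and criteria of the type (ii) ⇔ (iii) are due to Ioffe and Pang [4–6]. The new implication is (ii) ⇒ (i).

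In Euclidean spaces, [8, Theorem 3.1] verifies (iii), with $\mathcal K=L\mathbb B$, for closed $\gamma$-paraconvex mappings under an interiority assumption. Theorem 3.2 supplies a converse in the limit. A smooth branch satisfies the $2$-paraconvexity inclusion on every ball. Thus every locally closed mapping with such a prederivative is a limit of locally finite unions of paraconvex pieces, with asymptotically the same prederivative. The paraconvexity moduli of the pieces need not stay bounded.

For $E\subseteq Y$, let $\operatorname{cov}(E,\rho)$ be the least number of closed balls of radius $\rho$ that cover $E$. Let $d_H$ denote the Hausdorff distance.

**Theorem 3.3** *Let $\mathcal K\subseteq\mathcal L$ be nonempty, compact and connected, and let $0<\varepsilon\le1$. There is $Q=Q(n,m,\mathcal K,\varepsilon)$ with the following property. Suppose that $G$ has a nonempty closed graph and*
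$$D^*G(z)(\eta)\subseteq\mathcal K^*\eta,\quad\forall z\in\operatorname{Gr}(G),\ \forall\eta\in Y.\tag{3.8}$$
*Then $G$ has nonempty values. For every $\rho>0$, there is $P$, branched smooth on $X\times Y$, such that $JP(z)\subseteq\mathcal K+\varepsilon\mathbb B$ on its graph and*
$$d_H(P(x),G(x))\le\rho,\qquad\operatorname{card}P(x)\le Q\operatorname{cov}(G(x),\rho),\quad\forall x\in X.$$

*Proof* Apply Lemma 3.3 with $S=\operatorname{Gr}(G)$, $O=X\times Y$, $\beta=\infty$, $\delta=\varepsilon/c$ and $\mathcal K(s)=\mathcal H(s)=\mathcal K$. The constants $\Lambda,N,\kappa$ are independent of $G$. For every $r>0$, we get $P_r$ with $JP_r\subseteq\mathcal K+\varepsilon\mathbb B\subseteq(\Lambda+1)\mathbb B$.

Let $(x,y)\in S$ and $x'\in X$. By Lemmas 3.3(a) and 3.1(ii), some $y_r\in P_r(x')$ satisfies $\|y_r-y\|\le\kappa r+(\Lambda+1)\|x'-x\|$. Also $d((x',y_r),S)\le\kappa r$. Letting $r\downarrow0$ shows that $G$ has nonempty values and is $(\Lambda+1)$-Lipschitz. Lemma 3.3 therefore gives
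$$d_H(P_r(x),G(x))\le(\Lambda+2)\kappa r.$$
Choose $r$ so that the right side equals $\rho$. Then $P_r(x)$ is covered by $\operatorname{cov}(G(x),\rho)$ balls of radius $2\rho$. The ratio $\rho/r$ is a fixed constant, so Lemma 3.2(c) gives the cardinality bound. □

**Remark 3.2** Any set within Hausdorff distance $\rho$ of $G(x)$ has at least $\operatorname{cov}(G(x),\rho)$ points. The bound is thus optimal up to the factor $Q$. With $\mathcal K=L\mathbb B$, it follows that every $L$-Lipschitz mapping with nonempty compact values is a uniform limit of finite-valued, branched smooth, $(L+\varepsilon)$-Lipschitz mappings.

The next theorem treats sets that are not connected.

**Theorem 3.4** *Let $G$ have a nonempty closed graph, and let $\mathcal K\subseteq\mathcal L$ be any nonempty compact set. Then the following statements are equivalent:*

(i) *$G$ has a smoothing on $X\times Y$ that is directed by $\mathcal K$ at every point of $\operatorname{Gr}(G)$;*

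(ii) *each point of $\operatorname{Gr}(G)$ lies on a closed graph $\operatorname{Gr}(G')\subseteq\operatorname{Gr}(G)$ such that $G'$ satisfies (3.8) for some connected component of $\mathcal K$.*

*Proof* Assume (ii). Take a dense sequence in $\operatorname{Gr}(G)$ and corresponding mappings $G_1,G_2,\dots$. Approximate $G_1,\dots,G_k$ by Theorem 3.3 with $\varepsilon=\rho=1/k$, and let $P_k$ be the union of these approximations. Then $\{P_k\}$ satisfies (i).

Assume (i), and fix $\bar z\in\operatorname{Gr}(G)$. By compactness, we may pass to a subsequence such that $P_k$ is branched smooth on the open ball $O_k$ of radius $k$ about $\bar z$, and
$$JP_k\subseteq\mathcal U_k:=\{A\mid d(A,\mathcal K)<1/k\}\quad\text{on }\operatorname{Gr}(P_k)\cap O_k.$$
Choose $z_k\in\operatorname{Gr}(P_k)$ tending to $\bar z$ and a component $\mathcal V_k$ of $\mathcal U_k$ that meets $JP_k(z_k)$. Define
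$$\operatorname{Gr}(P_k')=\{z\in\operatorname{Gr}(P_k)\cap O_k\mid JP_k(z)\cap\mathcal V_k\ne\emptyset\}.$$
Near any given point of $O_k$, the branches not passing through it can be discarded. The derivative of each remaining branch stays in one component of the open set $\mathcal U_k$. Hence $P_k'$ is branched smooth on $O_k$ and $JP_k'\subseteq\mathcal V_k$.

Along a further subsequence, the graphs of $P_k'$ converge in the Painlevé–Kuratowski sense to a closed set $\operatorname{Gr}(G')$ [2, Theorem 4.18]. It contains $\bar z$ and lies in $\operatorname{Gr}(G)$. We may also assume that the closures of $\mathcal V_k$ converge in the Hausdorff metric. Their limit is a connected subset of $\mathcal K$, so it lies in a component $\mathcal K'$. Now $\{P_k'\}$ is a smoothing of $G'$ directed by $\mathcal K'$, and Lemma 3.1(i) gives (ii). □

The following example shows that branching is indispensable, even for linear mappings.

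**Example 3.1** For a linear mapping $G=T$, condition (3.8) reads $T^*\eta\in\mathcal K^*\eta$ for all $\eta$. For convex $\mathcal K$, these operators form the plenary hull of $\mathcal K$ in the sense of Sweetser [17]. Let $n=m\ge2$. The condition holds in both of the following cases:

(a) $T$ is the identity, and $\mathcal K$ is the convex set of symmetric positive semidefinite matrices of trace $1$;

(b) $T$ is a reflection, and $\mathcal K=SO(n)$.

In (a), use the orthogonal projection onto $\mathbb R\eta$. In (b), use the transitivity of rotations on spheres. For each $\varepsilon$, Theorem 3.3 shows that $T$ is a uniform limit of branched smooth mappings with a fixed bound on the number of values and all derivatives in $\mathcal K+\varepsilon\mathbb B$.

For small $\varepsilon$, single-valued mappings cannot do this. Averaging their derivatives over a cube would give $T\in\operatorname{conv}\mathcal K+\varepsilon\mathbb B$. But $T\notin\operatorname{conv}\mathcal K$, by the trace in (a) and because $T$ is an extreme point of $\mathbb B$ in (b). Taking the mean of the values also rules out Lipschitz multiple-valued functions with conserved multiplicities in the sense of Almgren [18].

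**Lemma 3.4** *Let $\mathcal U\subseteq\mathcal L$ be nonempty, open and connected. There are compact connected sets $\mathcal K_1\subseteq\mathcal K_2\subseteq\cdots\subseteq\mathcal U$ such that the sets*
$$\Gamma_j=\{(\xi,\eta)\mid\eta\ne0,\ \xi\in(\operatorname{int}\mathcal K_j)^*\eta\}$$
*are open, and every compact subset of $\{(\xi,\eta)\mid\eta\ne0,\ \xi\in\mathcal U^*\eta\}$ lies in some $\Gamma_j$.*

*Proof* Take a sequence of closed balls in $\mathcal U$ whose interiors cover $\mathcal U$. Add them one at a time, joining each to the first by a polygonal path in $\mathcal U$. This defines $\mathcal K_j$. If $A^*\eta=\xi$ with $\eta\ne0$, and $(\xi',\eta')$ is near $(\xi,\eta)$, then
$$A'=A+\|\eta'\|^{-2}\,\eta'\otimes(\xi'-A^*\eta')$$
is near $A$ and satisfies $A'^*\eta'=\xi'$. Hence $\Gamma_j$ is open. The last assertion follows by compactness. □

Following Warga's terminology, call a nonempty compact set $\mathcal K$ a *branched derivate container* of $G$ at $\bar z$ if it satisfies Theorem 3.2(i). Put
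$$\Gamma(z)=\{(\xi,\eta)\mid\|\eta\|=1,\ \xi\in D^*G(z)(\eta)\}.$$

**Corollary 3.1** *Let $n\ge2$, and let $G$ be closed near $\bar z\in\operatorname{Gr}(G)$ and have the Aubin property at $\bar z$. Then, for every $\eta_0\ne0$,*
$$\bigcap_{\mathcal K}\mathcal K^*\eta_0=D^*G(\bar z)(\eta_0)\cup\big(-D^*G(\bar z)(-\eta_0)\big),$$
*where $\mathcal K$ ranges over the branched derivate containers of $G$ at $\bar z$.*

*Proof* Lemma 3.1(i) gives $\supseteq$. Let $\xi_0$ lie outside the right side. The set $\mathcal U=\{A\mid A^*\eta_0\ne\xi_0\}$ is open and connected, since its complement is an affine subspace of codimension $n\ge2$.

Every $(\xi,\eta)\in\Gamma(\bar z)$ satisfies $\xi\in\mathcal U^*\eta$. Indeed, if $\eta$ is parallel to $\eta_0$, then every solution of $A^*\eta=\xi$ belongs to $\mathcal U$. Otherwise $A^*\eta$ and $A^*\eta_0$ can be prescribed independently.

By the Aubin property and Theorem 3.2, $\Gamma(\bar z)$ is compact and $D^*G(\bar z)(0)=\{0\}$. Lemma 3.4 and Theorem 3.2 now give a container $\mathcal K_j\subseteq\mathcal U$. It satisfies $\xi_0\notin\mathcal K_j^*\eta_0$. □

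## 4 Pareto critical points and smoothing

In this section, $C\subseteq Y$ is a pointed closed convex cone with nonempty interior, and $C^+$ is its positive dual cone. For $\Omega\subseteq X$, we consider the problem
$$(\mathrm{SP}):\qquad\min\nolimits_C\ G(x)\quad\text{subject to}\quad x\in\Omega,$$
and work in an open set $O\subseteq\operatorname{int}(\Omega)\times Y$. A point $(\bar x,\bar y)\in\operatorname{Gr}(G)$ with $\bar x\in\Omega$ is a Pareto minimizer if $G(\Omega)\cap(\bar y-C)=\{\bar y\}$.

For $A\in\mathcal L$, put
$$\mu(A)=\min\{\|A^*\eta\|\mid\eta\in C^+,\ \|\eta\|=1\}.$$
This function is continuous. By separation, $\mu(A)>0$ if and only if $Av\in\operatorname{int}(C)$ for some $v$. For a smooth objective $f$, the equation $\mu(Df(x))=0$ is the classical first-order Pareto condition [19]. It does not distinguish minimization from maximization, so we use the corresponding two-sided notion.

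**Definition 4.1** A point $z\in\operatorname{Gr}(G)\cap O$ is *Pareto critical* if
$$0\in D^*G(z)(\eta)\quad\text{for some nonzero }\eta\in C^+\cup(-C^+).\tag{4.1}$$
A smoothing *retains* $z$ if $\mu(A_j)\to0$ for some derivative sequence $\{A_j\}$ at $z$.

For locally closed $G$, Pareto minimizers in $O$ satisfy (4.1) with $\eta\in C^+$. This is the coderivative Fermat rule [20, 21]. The next theorem identifies (4.1) with the part of the classical condition that survives every smoothing with bounded derivatives.

**Theorem 4.1** *Let $n\ge2$ and $\Lambda>L\ge0$. Let $G$ be closed in $O$, and suppose that $L\|\cdot\|B_Y$ is a pseudo strict prederivative of $G$ at every point of $S=\operatorname{Gr}(G)\cap O$. Then the following conclusions hold:*

(i) *a Pareto critical point $z$ is retained by every smoothing of $G$ on $O$ that is directed at $z$ by some compact set;*

(ii) *there is a smoothing of $G$ on $O$, directed by $\Lambda\mathbb B$ at every point of $S$, that retains exactly the Pareto critical points.*

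*Proof* (i) Take a unit vector $\eta$ as in (4.1). Lemma 3.1(i) gives a derivative sequence and $\eta_j\to\eta$ with $A_j^*\eta_j\to0$. The sequence $\{A_j\}$ is bounded, so $\mu(A_j)\le\|A_j^*\eta\|\to0$.

(ii) Consider the open set
$$\mathcal U=\{A\in\mathcal L\mid\|A\|<\Lambda,\ \mu(A)>0\}.$$
It is the union, over unit vectors $v$, of the convex sets $\{A\mid\|A\|<\Lambda,\ Av\in\operatorname{int}(C)\}$. For a fixed $e_0\in\operatorname{int}(C)$ with $\|e_0\|<\Lambda$, the set indexed by $v$ contains $e_0\otimes v$. The unit sphere of $X$ is connected, so $\mathcal U$ is connected. Take $\mathcal K_j$ and $\Gamma_j$ from Lemma 3.4.

By Theorem 3.2, $\|\xi\|\le L\|\eta\|$ whenever $z\in S$ and $\xi\in D^*G(z)(\eta)$. Thus $\Gamma(\cdot)$ is compact-valued and upper semicontinuous on $S$.

Let $z$ be noncritical and $(\xi,\eta)\in\Gamma(z)$. We claim that there are $e\in\operatorname{int}(C)$ and a unit vector $v$ with
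$$\|e\|<\Lambda-L,\qquad\langle\xi,v\rangle=\langle\eta,e\rangle.$$
If $\xi\ne0$, any sufficiently small $e$ works, because $\langle\xi,\cdot\rangle$ takes all values in $[-\|\xi\|,\|\xi\|]$ on the unit sphere. If $\xi=0$, then $\eta\notin C^+\cup(-C^+)$. Hence $\langle\eta,\cdot\rangle$ takes both signs on $\operatorname{int}(C)$ and vanishes at some point of it, which can be rescaled. This proves the claim.

Define
$$A=\eta\otimes\xi+\big(e-\langle\eta,e\rangle\eta\big)\otimes v.$$
Then $A^*\eta=\xi$, $Av=e$ and $\|A\|\le L+\|e\|<\Lambda$. Thus $\xi\in\mathcal U^*\eta$. By Lemma 3.4, there is a least index $j(z)$ with $\Gamma(z)\subseteq\Gamma_{j(z)}$. Set
$$\mathcal K(z)=\begin{cases}\mathcal K_{j(z)},&z\text{ is not Pareto critical},\\ \Lambda\mathbb B,&z\text{ is Pareto critical}.\end{cases}$$

This mapping is upper semicontinuous at critical points, since all its values lie in $\Lambda\mathbb B$. If $z$ is noncritical, then $\Gamma(z')\subseteq\Gamma_{j(z)}$ for all $z'\in S$ near $z$. Such points $z'$ are noncritical and satisfy $\mathcal K(z')\subseteq\mathcal K(z)$. Hence $\mathcal K(\cdot)$ is upper semicontinuous on $S$.

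Theorem 3.1 gives a smoothing directed by $\mathcal K(z)$ at every $z\in S$. At a noncritical point, $\mu$ has a positive minimum on the compact set $\mathcal K(z)\subseteq\mathcal U$, so the point is not retained. The critical points are retained by (i). □

The following example compares Theorem 4.1 with convex sets of operators and with single-valued smoothing.

**Example 4.1** Let $X=\Omega=\mathbb R^2$, $Y=\mathbb R$, $C=\mathbb R_+$ and $G(x)=\{f(x)\}$, where $f(x)=|x_1|-|x_2|$. Direct computation at $\bar z=(0,0)$ gives
$$D^*G(\bar z)(1)=[-1,1]\times\{-1,1\},\qquad D^*G(\bar z)(-1)=\{-1,1\}\times[-1,1].$$
Thus $\bar z$ is not Pareto critical. By Theorem 3.2, there is a smoothing directed at $\bar z$ by the boundary of the square $[-1,1]^2$, and it does not retain $\bar z$. In contrast, every compact convex set generating a pseudo strict prederivative at $\bar z$ contains the whole square, and hence the zero operator.

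Every locally uniform approximation of $f$ by single-valued smooth functions retains $\bar z$. To see this, suppose that $|g-f|\le\varepsilon$ and $\|\nabla g\|\ge\alpha$ on $aB_X$, where $0<3\varepsilon/\alpha<a/2$. Move the segment $\{0\}\times[-a/2,a/2]$ along the vector field $-\nabla g/\|\nabla g\|^2$ for time $3\varepsilon$. Each point moves less than $a/2$, and $f\le-\varepsilon$ on the resulting path. Its endpoints lie on opposite sides of the line $x_2=0$, on which $f\ge0$. This is a contradiction.

## 5 Conclusion

For closed set-valued mappings between Euclidean spaces, the coderivative is the only obstruction to branched smooth approximation with derivatives near a compact connected set of operators. Arbitrary compact sets reduce to their components. It follows that a compact convex set generates a pseudo strict prederivative exactly when it is a branched derivate container. Under the assumptions of Theorem 4.1, the two-sided coderivative Fermat rule describes exactly the Pareto critical points that smoothing with bounded derivatives cannot remove. The construction uses the finite dimension of both spaces, and we do not know to what extent it carries over to Banach spaces.
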